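\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=purple,citecolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\s}[1]{^{(#1)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathtt{C}}
\newcommand{\Wt}{\mathsf{W}_2}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
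\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{\bf\large GAUSSIAN APPROXIMATION FOR DEEP NEURAL NETWORKS WITH DETERMINISTIC HIDDEN WEIGHTS: A TWO-SIDED CRITERION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deep neural networks in which only the first layer is random, while the later weight matrices are arbitrary deterministic matrices of bounded operator norm. We show that the Gaussian process limit is governed by one explicit quantity, the coherence of products of consecutive weight matrices. For any centered Lipschitz activation and any first layer of finite variance, all but a vanishing fraction of the neurons become independent Gaussian processes if the coherence tends to zero. The converse holds under a non-degeneracy condition, which we verify for ReLU. For smooth networks, the Wasserstein distance from this limit and the coherence agree up to logarithmic factors, for every choice of weights and at every fixed depth. For odd activations this holds with no exceptional neurons and at arbitrary widths. Explicit matrices with entries $\pm n^{-1/2}$ attain the rate $n^{-1/2}$ up to logarithms.
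\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|p{3.3cm}|p{3.1cm}|p{1.8cm}|p{2.7cm}|p{3.1cm}|}\hline
Source & Hidden weights & Activation & Statistic & Error\\\hline
\citet{BR} & independent entries & Lipschitz & FDD & $n^{-6^{1-L}+\epsilon}$\\\hline
\citet{Celli} & i.i.d.\ entries & Lipschitz & FDD, full rank & $n^{-1/2}$\\\hline
\citet{Goldt} & deterministic, one nonlinear layer & smooth & projections & upper bound\\\hline
\citet{GJKP} & one deterministic symmetric matrix & polynomial & empirical law & sufficient condition\\\hline
Theorem~\ref{thm:iff} & deterministic & Lipschitz & FDD, most neurons & necessary and sufficient condition\\\hline
Theorem~\ref{thm:rate}(A) & deterministic & smooth & FDD, on average & two-sided bound\\\hline
Theorem~\ref{thm:rate}(B) & deterministic & smooth, odd & FDD, every neuron & two-sided bound\\\hline
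\end{tabular}
\caption{Limit theorems beyond Gaussian weights. FDD stands for finite-dimensional distributions. The converse statements in the last three rows assume that the inputs separate layers.}
\label{tab}
\end{table}

A fully connected network with $L$ layers transforms an input $x\in\mathcal M\subset\R^{n_0}$ by alternating weight matrices $W\s\ell\in\R^{n_{\ell+1}\times n_\ell}$ with an activation $\sigma:\R\to\R$ acting on each coordinate. We write it as
\begin{equation}\label{eq:net}
F\s1(x)=W\s0x,\qquad H\s\ell(x)=\sigma\big(F\s\ell(x)\big)-\mu_\ell(x)\one,\qquad F\s{\ell+1}(x)=W\s\ell H\s\ell(x),
\end{equation}
and call the coordinate $F\s\ell_j$ the \emph{neuron} $(\ell,j)$. The numbers $\mu_\ell(x)$ are centering constants, defined at~\eqref{eq:limit}. They vanish for odd activations and a symmetric first layer; see also Remark~\ref{rem:center}.

When the weights are independent and the widths are large, the network is close to a Gaussian process. This goes back to \citet{Neal} for one hidden layer, and to \citet{Lee}, \citet{Matthews} and \citet{Hanin} for deep networks. Rates for Gaussian weights are given by \citet{BT} and \citet{FHMNP}, and with weight sharing by \citet{AMT}. For general independent weights, \citet{BR} bound the Wasserstein distance between the finite-dimensional distributions and their limit, with an exponent that decays geometrically in the depth. \citet{Celli} obtains the rate $n^{-1/2}$ under non-degeneracy assumptions, and \citet{GKR} obtain bounds by Lindeberg's method. Certain exchangeable ensembles are covered by \citet{NNT}. In all of this work, a layer is Gaussian because the weights that feed it are random.

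Which property of the weights is actually responsible for the limit? \citet{BR} motivate universality by quantized and pre-trained networks, whose weights are more naturally viewed as given matrices than as a random sample. Moreover, their induction passes only the joint law of \emph{two} neurons from one layer to the next. This suggests looking for a pairwise condition that makes sense for fixed matrices. We find such a condition, and show that it is necessary as well as sufficient and that it determines the size of the error. Randomness is needed in the first layer only. Conditioning on the previous layer is then of no use, since each layer is a deterministic function of the one before.

The closest earlier results come from two neighboring subjects; see Table~\ref{tab}. In the study of Gaussian equivalence, \citet{Goldt} prove a central limit theorem for projections of one nonlinear layer with deterministic weights and Gaussian input, and state a conjecture for deep generators. In the study of iterative algorithms, \citet{DLS}, \citet{DSL} and \citet{WZF} prove universality for matrices randomized only by signs or signed permutations. For odd nonlinearities such results transfer to deterministic matrices, and their entrywise assumptions on matrix products are relatives of our coherence. \citet{GJKP} treat polynomial iterations of one deterministic symmetric matrix, such as an orthogonal matrix with entries at most $n^{-1/2+o(1)}$ from which the constant vector has been projected out. These works on algorithms describe the empirical law of the coordinates and allow memory terms, which we do not consider. Our results concern individual neurons, need no polynomial decay of the entries, and come with converses.

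\subsection{Main results}

Throughout, $\sigma$ is Lipschitz, the rows of $W\s0$ are i.i.d.\ with finite second moment, and $W\s1,\dots,W\s{L-1}$ are \emph{deterministic} with operator norms at most $K$. The widths are \emph{proportional} if $n/K\le n_\ell\le Kn$ for $1\le\ell\le L$, where $n=n_1$. Let $G\s1$ have the law of the process $F_1\s1$, and let $G\s{\ell+1}$ be the centered real Gaussian process with covariance $C\s{\ell+1}$, where
\begin{equation}\label{eq:limit}
\mu_\ell(x)=\E\,\sigma\big(G\s\ell(x)\big),\qquad C\s{\ell+1}(x,y)=\Cov\Big(\sigma\big(G\s\ell(x)\big),\sigma\big(G\s\ell(y)\big)\Big).
\end{equation}
When the $\mu_\ell$ vanish, this is the usual limit for independent hidden weights of variance $1/n_\ell$. We fix inputs $\chi=(x_1,\dots,x_s)$, write $F_j\s\ell(\chi)\in\R^s$ for the values of a neuron, and regard $C\s\ell$ as an $s\times s$ matrix. The Wasserstein-$2$ distance for the Euclidean norm is $\Wt$.

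Put $P\s{\ell,m}=W\s{\ell-1}\cdots W\s m$, with $P\s{m,m}=I$. For $1\le m<\ell\le L$ and $m\le r\le\ell$, define
\begin{equation}\label{eq:coh}
Q\s{\ell,r,m}=P\s{\ell,m}\big(P\s{r,m}\big)^{\top}-\ind{r=\ell}\,I,\qquad
\delta_{\ell,j}=\max_{m,r,k}\big|Q\s{\ell,r,m}_{jk}\big|.
\end{equation}
We call $\delta_{\ell,j}$ the \emph{coherence} of the neuron $(\ell,j)$. To interpret it, delete the activations and feed white noise into any layer $m<\ell$. Small coherence means that the neuron then has variance near one and is nearly uncorrelated with every other neuron of layers $m,\dots,\ell$. Set
\begin{equation}\label{eq:avg}
\bar\delta=\max_{2\le\ell\le L}\Big(\frac1{n_\ell}\sum_j\delta_{\ell,j}^2\Big)^{1/2},\qquad \delta^*=\max_{2\le\ell\le L}\max_j\delta_{\ell,j}.
\end{equation}

A converse must exclude degenerate cases such as linear networks. For $m\ge2$ let $a_m(x)=\E\,\sigma'(G\s m(x))$ and $A_m=\diag(a_m(x))_{x\in\chi}$, and put
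\[
A_{\ell,m}=A_{\ell-1}\cdots A_{m+1},\qquad \Lambda_1=C\s2,\qquad \Lambda_m=C\s{m+1}-A_mC\s mA_m\quad(m\ge2),
\]
with empty products equal to the identity. Then $C\s L=\sum_{m<L}A_{L,m}\Lambda_mA_{L,m}$. We say that $\chi$ \emph{separates layers} if these $L-1$ summands are linearly independent, and $C\s m(x,x)>0$ and $a_m(x)\ne0$ for all $x\in\chi$ and $2\le m<L$.

\begin{theorem}\label{thm:iff}
Consider a sequence of networks with proportional widths and $n\to\infty$, in which $L$, $K$, $\sigma$, $\chi$ and the law of the rows of $W\s0$ are fixed. Then (a) below implies (b). If $\chi$ separates layers, they are equivalent.
\begin{enumerate}
\item[(a)] $\bar\delta\to0$.
\item[(b)] There is a set of $o(n)$ exceptional neurons such that, for each fixed $d$,
\[
\Wt\Big(\big(F\s{\ell_i}_{j_i}(\chi)\big)_{i=1}^d,\ \big(G_i\s{\ell_i}(\chi)\big)_{i=1}^d\Big)\to0
\]
uniformly over distinct non-exceptional neurons $(\ell_1,j_1),\dots,(\ell_d,j_d)$. Here the $G_i\s{\ell_i}$ are independent, with the laws of the $G\s{\ell_i}$.
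\end{enumerate}
\end{theorem}

The second theorem is quantitative. Fix $d\ge1$. For $\ell\ge2$, the cost of replacing a neuron by an independent copy of its limit is
\[
\Delta_{\ell,j}=\max_V\ \Wt\Big(\big(F\s\ell_j(\chi),V\big),\big(G\s\ell(\chi),V\big)\Big),
\]
where $V$ lists the values on $\chi$ of at most $d$ other neurons from layers $1,\dots,\ell$, and $G\s\ell$ is independent of the network. Define $\bar\Delta$ and $\Delta^*$ as in~\eqref{eq:avg}. Replacing neurons one at a time, from the highest layer down, shows that
\begin{equation}\label{eq:tele}
\text{the distance in (b) is at most }\textstyle\sum_{i:\ell_i\ge2}\Delta_{\ell_i,j_i}.
\end{equation}
We call the network \emph{smooth} if the rows of $W\s0$ are $T(g_k)$, for i.i.d.\ standard Gaussian vectors $g_k$, and both $T$ and $\sigma$ are $C^3$ with bounded derivatives of orders one to three. Gaussian and uniform first layers have this form. Write $\omega_\kappa(u)=u\log^\kappa(e+1/u)$, with $\omega_\kappa(0)=0$.

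\begin{theorem}\label{thm:rate}
Let the network be smooth, and take $(\delta,\Delta)$ to be either
\begin{enumerate}
\item[(A)] $(\bar\delta,\bar\Delta)$, assuming that the widths are proportional, or
\item[(B)] $(\delta^*,\Delta^*)$, assuming that $\sigma$ and $T$ are odd, with arbitrary widths.
\end{enumerate}
There is a constant $\Cc$, depending only on $L,K,d,\sigma,T$ and $\chi$, such that
\[
\Delta\le\Cc\,\omega_{L^2}(\delta),\qquad\text{and, if $\chi$ separates layers,}\qquad \delta\le\Cc\,\omega_{L^3}(\Delta).
\]
\end{theorem}

In particular, in case (B), an output $F\s L(\chi)$ of fixed dimension is within $\Cc\,\omega_{L^2}(\delta^*)$ of its Gaussian limit, although the output layer is itself deterministic. The limiting covariance may be singular.

For orthogonal weights there is a stronger converse, in the spirit of Feller's converse to Lindeberg's theorem. Gaussian marginals at a single input already force small coherence, and hence the whole limit theorem.

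\begin{theorem}\label{thm:feller}
In the setting of Theorem~\ref{thm:iff}, let $W\s1,\dots,W\s{L-1}$ be orthogonal $n\times n$ matrices, and let $\sigma$ be nondecreasing and not affine. Let $x$ be an input for which $\sigma(G\s1(x))$ is neither Gaussian nor constant. If (b) holds with $d=1$ and $\chi=(x)$, then $\bar\delta\to0$.
\end{theorem}

\begin{remark}[Examples]\label{rem:ex}
For orthogonal weights, $\delta_{\ell,j}=\max_{r<\ell}\max_k|P\s{\ell,r}_{jk}|$. Let $n=q^2$ with $q\ge L$ a power of two, and index coordinates by $(u,v)\in\mathbb F_q^2$. Let $\mathsf H$ be the Walsh--Hadamard matrix with entries $q^{-1}(-1)^{\Tr(uu'+vv')}$, and put
\[
U_\gamma=\mathsf H\diag\big((-1)^{\Tr(\gamma uv)}\big)\mathsf H,\qquad\gamma\in\mathbb F_q.
\]
Then $U_\gamma U_{\gamma'}=U_{\gamma+\gamma'}$, and summing first over $u$ shows that $U_\gamma$ has entries $\pm n^{-1/2}$ when $\gamma\neq0$. This is the classical construction of mutually unbiased bases from bent functions. For distinct $\gamma_1,\dots,\gamma_L$, the one-bit weights $W\s\ell=U_{\gamma_\ell+\gamma_{\ell+1}}$ have $\delta^*=n^{-1/2}$.

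In contrast, $W\s1=W\s2=\mathsf H$ gives $P\s{3,1}=I$. The entries are again $\pm n^{-1/2}$, but for the activations and inputs of Theorem~\ref{thm:feller} the Gaussian limit fails in the third layer.

The theorems also apply conditionally to random hidden weights of bounded norm that are independent of $W\s0$, whatever their dependence within and across layers.
\end{remark}

\begin{remark}[Separating layers]\label{rem:sep}
Let $W\s0$ have standard Gaussian entries, let $\sigma$ be ReLU, and take inputs on a unit circle about the origin. The $A_m$ are then nonzero scalars, so we need the kernels $C\s2,\dots,C\s L$ to be linearly independent. They are positive multiples of the iterates $\varkappa^{\circ i}(\langle x,y\rangle)$, $1\le i<L$, of
\[
\varkappa(t)=\big(\sqrt{1-t^2}+t(\pi-\arccos t)-1\big)/(\pi-1).
\]
Here $\varkappa(0)=0$ and $q=\varkappa'(0)\in(0,1)$. By Koenigs' linearization theorem, there is an analytic $\varphi(z)=z+\sum_{k\ge2}\varphi_kz^k$ with $\varkappa(\varphi(z))=\varphi(qz)$ near zero. A nontrivial relation $\sum_i\beta_i\varkappa^{\circ i}=0$ would give $\varphi_k\sum_i\beta_iq^{ik}=0$ for all $k$. Then $\varphi$ would be a polynomial and $\varkappa$ an algebraic function, which it is not. Hence a suitable set of $L$ inputs separates layers, as does any larger set on the circle. The same argument covers the smooth odd activation $c\sin$, normalized to have Gaussian variance one, for which $\varkappa(t)=\sinh t/\sinh1$.
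\end{remark}

\begin{remark}[Centering and oddness]\label{rem:center}
Without centering, the neuron $(2,j)$ has mean $\mu_1(x)(W\s1\one)_j$, and there is no randomness in $W\s1$ to average it out. If the rows of the hidden matrices sum to zero, the centering in~\eqref{eq:net} has no effect and may be omitted.

Oddness cannot be dropped from case (B). Take $W\s1=(1+n^{-1/4})U_\gamma$ with $\gamma\ne0$, and $W\s2=n^{-1/2}\one^\top$. Since $\one^\top U_\gamma=\one^\top$, we have $\delta^*=O(n^{-1/4})$. But the Wasserstein form of the Berry--Esseen theorem, applied in layer two, gives
\[
\E F\s3(x)=n^{1/4}\,C\s2(x,x)\,\E\sigma''(G\s2(x))+O(1),
\]
which diverges in general.
\end{remark}

\begin{remark}
The depth is fixed throughout, and the powers of the logarithm have not been optimized. For non-smooth networks we prove no rate. The lower bound concerns the joint law of several neurons, and the marginal law of a single neuron may converge faster.
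\end{remark}

The proof splits each activation into a linear part and a residual, as is usual in work on Gaussian equivalence \citep[see, e.g.,][]{SDCL}. We show by induction that the residuals are nearly uncorrelated. The coherence then controls the \emph{mean} influence of each earlier neuron on a given neuron. The main step upgrades this to the random influences themselves, using a Poincar\'e inequality in Schatten norms that loses nothing in the widths. Small influences give Gaussianity by Stein's method, as in the second-order Poincar\'e inequalities of \citet{Chatterjee}. They also make the next residual nearly uncorrelated with the earlier ones, which closes the induction. In case (B) this last step has to be done in operator norm, and takes two integrations by parts.

\section{The proof}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $\|\cdot\|_{S_p}$ for the Schatten norm. The entrywise product is $\odot$, and $\nabla U$ is the Jacobian matrix of a vector $U$. Constants $\Cc$ do not depend on the widths, or on the hidden weights except through $K$.

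Until the proof of Theorem~\ref{thm:iff}, the network is smooth. We treat the two cases of Theorem~\ref{thm:rate} together. For nonnegative numbers $e=(e_j)$ indexed by a layer, and for a matrix $M$, put
\[
\text{(A)}\quad\langle e\rangle=\Big(\frac1{n_\ell}\sum_je_j^2\Big)^{1/2},\quad\tn M=\frac{|M|}{\sqrt n};\qquad\qquad
\text{(B)}\quad\langle e\rangle=\max_je_j,\quad\tn M=\|M\|.
\]
In both cases $\tn{M^\top}=\tn M$ and $\tn{BMB'}\le\|B\|\,\tn M\,\|B'\|$, and the Euclidean norms $e_j$ of the rows of $M$ satisfy $\langle e\rangle\le\Cc\tn M$.

It helps to enlarge the set of inputs. A \emph{source} is a $C^3$ function $\theta:\R^D\to\R$, with $D$ arbitrary, that has Gaussian mean zero and satisfies $|\nabla^i\theta|\le K$ for $i=1,2,3$. In case (B) it must also be odd. A source defines a network and its limit through~\eqref{eq:net} and~\eqref{eq:limit}, starting from $H\s1=(\theta(g_k))_k$ and $\Var G\s2=\E\theta(g_1)^2$. After increasing $K$, each $x\in\chi$ corresponds to the source $\sigma(\langle T(\cdot),x\rangle)-\mu_1(x)$. All layers are functions of $g=(g_k)_k$ whose Jacobians have operator norm at most $\Cc$. In case (B) they are odd functions of $g$.

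For $m\ge2$ let $a_m=\E\sigma'(G\s m)$ and $\psi_m=\sigma'-a_m$, and put $\alpha_{\ell,m}=a_{\ell-1}\cdots a_{m+1}$. Define the residuals $R\s1=H\s1$ and $R\s m=H\s m-a_mF\s m$, and the Jacobians $J\s{\ell,r}=\partial F\s\ell/\partial H\s r$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\begin{split}
F\s\ell&=\sum_{m<\ell}\alpha_{\ell,m}P\s{\ell,m}R\s m,\\
J\s{\ell,r}&=\alpha_{\ell,r}P\s{\ell,r}+\sum_{r<m<\ell}\alpha_{\ell,m}P\s{\ell,m}\diag\big(\psi_m(F\s m)\big)J\s{m,r}.
\end{split}
\end{equation}

Let $g'$ be an independent copy of $g$. For $t\in[0,1]$ put $\wt g=tg+\sqrt{1-t^2}\,g'$ and $\Gamma_t(U,V)=\nabla U(g)\,\nabla V(\wt g)^\top$. We use the Gaussian covariance identity
\begin{equation}\label{eq:cov}
\Cov\big(U(g),V(g)\big)=\int_0^1\E\,\Gamma_t(U,V)\,dt,
\end{equation}
and the fact that $\Gamma_t(V,U)$ has the law of $\Gamma_t(U,V)^\top$.

Take two sources $\theta,\wt\theta$ on the same space. A tilde marks quantities built from $\wt\theta$, and these are evaluated at $\wt g$. Put $c_2(t)=\E[\theta(g_1)\wt\theta(\wt g_1)]$. Recursively, let $(G\s\ell,\wt G\s\ell)$ be jointly Gaussian with covariance $c_\ell(t)$, and let $c_{\ell+1}(t)=\Cov(\sigma(G\s\ell),\sigma(\wt G\s\ell))$. Then $c_\ell(0)=0$, and $c_\ell(1)=C\s\ell(x,y)$ if the sources come from inputs $x,y$. Define
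\[
\lambda_1(t)=c_2'(t)=\E\big\langle\nabla\theta(g_1),\nabla\wt\theta(\wt g_1)\big\rangle,\qquad
\lambda_m(t)=\E\big[\psi_m(G\s m)\wt\psi_m(\wt G\s m)\big]\,c_m'(t)\quad(m\ge2).
\]
Gaussian integration by parts gives $c_{m+1}'=\E[\sigma'(G\s m)\sigma'(\wt G\s m)]\,c_m'=a_m\wt a_mc_m'+\lambda_m$. Hence $|\lambda_m|\le\Cc$ and
\begin{equation}\label{eq:price}
c_\ell'(t)=\sum_{m<\ell}\alpha_{\ell,m}\wt\alpha_{\ell,m}\lambda_m(t).
\end{equation}
For sources coming from $x,y$ we also get $\int_0^1\lambda_m(t)\,dt=\Lambda_m(x,y)$.

The induction is on the following quantity. Let $\eps_\ell$ be the smallest number such that, for all pairs of sources, all $t$, and all $m,r\le\ell$,
\begin{align}
\tn{\E R\s m}&\le\eps_\ell,\label{eq:I1}\\
\tn{\E[\diag(\psi_m(F\s m))J\s{m,r}]}&\le\eps_\ell\qquad(r<m),\label{eq:I2}\\
\tn{\E\,\Gamma_t(R\s m,\wt R\s r)-\ind{m=r}\,\lambda_m(t)I}&\le\eps_\ell.\label{eq:I3}
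\end{align}
The coordinates of $R\s1$ are centered and depend on disjoint variables, so $\eps_1=0$.

\subsection{Error for a single neuron}

Fix $\ell\ge2$. We first record what the lower layers say about expectations in layer $\ell$.

\begin{lemma}\label{lem:means}
For each pair of sources and each $t$, there are numbers $e_j$ with $\langle e\rangle\le\Cc\eps_{\ell-1}$ that bound $|\E F_j\s\ell|$ and the Euclidean norm of the $j$th row of each of the matrices
\begin{align}
&\E J\s{\ell,r}-\alpha_{\ell,r}P\s{\ell,r},&&r<\ell,\label{eq:m1}\\
&\E\,\Gamma_t(F\s\ell,\wt R\s r)-\alpha_{\ell,r}\lambda_r(t)P\s{\ell,r},&&r<\ell,\label{eq:m2}\\
&\E\,\Gamma_t(F\s\ell,\wt F\s r)-\ind{r=\ell}\,c_\ell'(t)I-\sum_{m<r}\alpha_{\ell,m}\wt\alpha_{r,m}\lambda_m(t)Q\s{\ell,r,m},&&2\le r\le\ell.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Expand $F\s\ell$, $\wt F\s r$ and $J\s{\ell,r}$ by~\eqref{eq:unroll}. Only residuals of layers below $\ell$ occur. By~\eqref{eq:I1}--\eqref{eq:I3} and~\eqref{eq:price}, the vector $\E F\s\ell$ and the displayed matrices have $\tn\cdot$-norm at most $\Cc\eps_{\ell-1}$.
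\end{proof}

Let $\delta_{\le\ell}=\max_{2\le r\le\ell}\langle\delta_{r,\cdot}\rangle$. This is positive, since a row of $W\s1$ cannot both vanish and have norm one. Put $p=2\log(e+1/\delta_{\le\ell})\ge2$. We write $\oo_j$ for nonnegative deterministic numbers, which may change from line to line and depend on the sources and on $t$, such that
\[
\langle\oo\rangle\le\Cc\,p^\ell\,(\delta_{\le\ell}+\eps_{\ell-1}).
\]
This property is preserved by finite sums and by integration over $t$.

Now fix a neuron and abbreviate $F_j=F_j\s\ell$. Suppressing $j$ from the notation, define the random vectors
\[
b\s r=(J\s{\ell,r})^\top\ee_j,\qquad N\s r=\Gamma_t(F_j,\wt F\s r)^\top,\qquad y\s r=\Gamma_t(F_j,\wt R\s r)^\top.
\]
Their Euclidean norms are at most $\Cc$. The entry $b_k\s r$ is the influence of the neuron $(r,k)$ on $F_j$. Let $y\s\ell_\circ$ be $y\s\ell$ with its $j$th entry set to zero, and put
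\[
\cE_j=\sum_{1\le r<\ell}\|b\s r\|_p+\sum_{2\le r<\ell}\|N\s r\|_p+\|N\s\ell-c_\ell'(t)\ee_j\|_p.
\]

\begin{lemma}\label{lem:boot}
We have $(\E\cE_j^2)^{1/2}\le\oo_j$. Moreover, as functions of $(g,g')$, the vectors $b\s r$ and $y\s r$ for $r<\ell$, the vectors $N\s r$ for $2\le r\le\ell$, and $y_\circ\s\ell$ all have Jacobians of operator norm at most $\Cc\,\cE_j$.
\end{lemma}

\begin{proof}
If $\|U\|_\infty\le\Cc$ and $\|\nabla U\|\le\Cc$, then the identity $\nabla(U\odot V)=\diag(U)\nabla V+\diag(V)\nabla U$ gives
\begin{equation}\label{eq:prod}
\|\nabla(U\odot V)\|_{S_p}\le\Cc\big(\|\nabla V\|_{S_p}+\|V\|_p\big).
\end{equation}
The vector $b\s{\ell-1}$ is deterministic, and the chain rule gives
\begin{align*}
b\s{r-1}&=(W\s{r-1})^\top\big(\sigma'(F\s r)\odot b\s r\big),&
y\s1&=\big(\langle\nabla\theta(g_k),\nabla\wt\theta(\wt g_k)\rangle\big)_k\odot b\s1,\\
N\s2&=W\s1y\s1,&
N\s{r+1}&=W\s r\big(\sigma'(\wt F\s r)\odot N\s r\big).
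\end{align*}
In each entrywise product, the first factor satisfies the hypothesis of~\eqref{eq:prod}. Applying that inequality first down and then up the network, we find
\begin{align}
\|\nabla b\s r\|_{S_p}&\le\Cc\sum_{r<m<\ell}\|b\s m\|_p,\label{eq:back}\\
\|\nabla y\s1\|_{S_p}+\|\nabla N\s r\|_{S_p}&\le\Cc\sum_{m<\ell}\|b\s m\|_p+\Cc\sum_{2\le m<r}\|N\s m\|_p.\label{eq:forw}
\end{align}
Since $y\s r=\wt\psi_r(\wt F\s r)\odot N\s r$ for $r\ge2$, one more use of~\eqref{eq:prod} proves the statement about Jacobians. For $r=\ell$, we use it with the $j$th coordinate deleted.

Now list the $2\ell-2$ vectors in $\cE_j$ in the order
\[
b\s{\ell-1},\ \dots,\ b\s1,\ N\s2,\ \dots,\ N\s{\ell-1},\ N\s\ell-c_\ell'(t)\ee_j,
\]
and call them $V_1,V_2,\dots$. By~\eqref{eq:back} and~\eqref{eq:forw}, $\|\nabla V_i\|_{S_p}\le\Cc\sum_{i'<i}\|V_{i'}\|_p$. With $[V]_p=(\E\|V\|_p^p)^{1/p}$, Lemma~\ref{lem:poinc} below therefore gives
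\begin{equation}\label{eq:rec}
[V_i]_p\le\|\E V_i\|_p+\Cc\sqrt p\sum_{i'<i}[V_{i'}]_p.
\end{equation}
Since $P\s{\ell,r}=Q\s{\ell,r,r}$ for $r<\ell$, Lemma~\ref{lem:means} shows that $\|\E V_i\|_\infty\le\Cc\delta_{\ell,j}+e_j$. The choice of $p$ ensures $u^{1-2/p}\le3(u+\delta_{\le\ell})$ for all $u\ge0$. Thus
\[
\|\E V_i\|_p\le\|\E V_i\|_\infty^{1-2/p}\,|\E V_i|^{2/p}\le\Cc(\delta_{\ell,j}+e_j+\delta_{\le\ell}).
\]
Iterating~\eqref{eq:rec} introduces fewer than $2\ell$ factors of $\sqrt p$, and the result follows.
\end{proof}

\begin{corollary}\label{cor:clt}
If $\zeta\in C^2(\R^2)$ has first and second derivatives bounded by $\Cc$, then
\[
\big|\E\zeta\big(F_j(g),\wt F_j(\wt g)\big)-\E\zeta\big(G\s\ell,\wt G\s\ell\big)\big|\le\oo_j.
\]
\end{corollary}

\begin{proof}
As functions of $(g_k,g_k')$, both $\theta(g_k)$ and $\wt\theta(\wt g_k)$ are sources on $\R^{2D}$, with the same constant $K$. So it is enough to treat $t=1$. Lemma~\ref{lem:boot} shows that, for each $u\in[0,1]$, the variable $\Gamma_u(F_j,\wt F_j)$ is within $\oo_j$ of $c_\ell'(u)$ in $L^2$. The same holds for the other three ordered pairs of the two sources. Integrate over $u$, and apply Lemma~\ref{lem:stein}(i) to the centered pair. The means are at most $\oo_j$ by Lemma~\ref{lem:means}.
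\end{proof}

\subsection{Error from one layer to the next}

Write $\psi=\psi_\ell$. Let $Y_j$ be one of the vectors $b\s r$ or $y\s r$ with $r<\ell$, or $y_\circ\s\ell$, making the same choice for every $j$. Let $M$ be the matrix whose $j$th row is $\E[\psi(F_j)Y_j]$. Apart from one diagonal, these matrices and their transposes are the new terms in~\eqref{eq:I2} and~\eqref{eq:I3} at level $\ell$.

\begin{lemma}\label{lem:A}
In case (A), $\tn M\le\Cc p^\ell(\delta_{\le\ell}+\eps_{\ell-1})$.
\end{lemma}

\begin{proof}
Since $\psi$ is bounded and $|Y_j|\le\Cc$, every unit vector $u$ satisfies
\[
|\E[\psi(F_j)\langle u,Y_j\rangle]|\le\Cc\,|\E\psi(F_j)|+\Cc\Var(\langle u,Y_j\rangle)^{1/2}.
\]
The first term is at most $\oo_j$ by Corollary~\ref{cor:clt}, because $\E\psi(G\s\ell)=0$. The second is at most $\oo_j$, uniformly in $u$, by the Gaussian Poincar\'e inequality and Lemma~\ref{lem:boot}. So the $j$th row of $M$ has norm at most $\oo_j$.
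\end{proof}

Small rows do not imply a small operator norm, so case (B) needs more.

\begin{lemma}\label{lem:B}
In case (B), $\|M\|\le\Cc p^\ell(\delta_{\le\ell}+\eps_{\ell-1})$.
\end{lemma}

\begin{proof}
Fix a unit vector $u$ and put $w_j=\langle u,Y_j\rangle$, so that $(Mu)_j=\E[\psi(F_j)w_j]$. In this proof $w_j$ is differentiated in $g$ only, with $g'$ held fixed. Take further independent copies $g'',g'''$ of $g$. For $t_1,t_2\in[0,1]$ put
\[
\wh g=t_1g+\sqrt{1-t_1^2}\,g'',\qquad\check g=t_2g+\sqrt{1-t_2^2}\,g''',
\]
and let $\xi_j=\nabla F_j(g)$, $\eta_j=\nabla F_j(\wh g)$ and $\eta_j'=\nabla F_j(\check g)$. Any two of the points $g,\wt g,\wh g,\check g$ have correlation in $[0,1]$, and so define a version of $\cE_j$. Let $\cE_j^*$ be the sum of these versions over all ordered pairs of points and all choices of the sources from $\{\theta,\wt\theta\}$. Its $L^2$ norm is at most $\oo_j$.

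\emph{Step 1.} We claim that there are random $\beta_j\ge0$ such that, surely,
\begin{equation}\label{eq:beta}
\sum_j\beta_j^2\le\Cc,\qquad|w_j|+|\nabla w_j|\le\Cc\beta_j,\qquad|\nabla^2w_j[\eta_j,\eta_j']|\le\Cc\,\cE_j^*\beta_j.
\end{equation}
Suppose first that $Y_j$ is $y\s m$ with $m<\ell$, or $y_\circ\s m$ with $m=\ell$. Put $f_j=\langle u-\ind{m=\ell}u_j\ee_j,\wt R\s m\rangle$ and $z_j=\nabla f_j(\wt g)$. Then $w_j=\langle\xi_j,z_j\rangle$, and
\begin{align}
\nabla w_j[\zeta]&=t\nabla^2f_j[\xi_j,\zeta]+\nabla^2F_j[z_j,\zeta],\label{eq:dw}\\
\nabla^2w_j[\eta_j,\eta_j']&=t^2\nabla^3f_j[\xi_j,\eta_j,\eta_j']+t\nabla^2f_j[\eta_j,\nabla^2F_j\,\eta_j']\notag\\
&\qquad+t\nabla^2f_j[\eta_j',\nabla^2F_j\,\eta_j]+\nabla^3F_j[z_j,\eta_j,\eta_j'].\label{eq:ddw}
\end{align}
Derivatives of $F_j$ are taken at $g$ with source $\theta$, and those of $f_j$ at $\wt g$ with source $\wt\theta$.

For directions $\zeta_1,\zeta_2,\zeta_3$ at either of these points, and $r\ge2$, write $X_a\s r=\nabla F\s r\zeta_a$ and $X_{ab}\s r=\nabla^2F\s r[\zeta_a,\zeta_b]$. In the first layer put $X_a\s1=(|\zeta_{a,k}|)_k$ and $X_{ab}\s1=0$, where $\zeta_{a,k}$ is the block of $\zeta_a$ corresponding to $g_k$. We call $X_a\s r$ the \emph{trace} of $\zeta_a$ in layer $r$. The second and third derivatives of $\sigma(F\s r)$ are, entrywise,
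\[
\sigma'X_{12}+\sigma''X_1X_2\qquad\text{and}\qquad\sigma'X_{123}+\sigma''(X_1X_{23}+X_2X_{13}+X_3X_{12})+\sigma'''X_1X_2X_3.
\]
Let $f$ be $F_j$ or $f_j$. For $f=F_j$ put $h\s r=b\s r$, $r<\ell$. For $f=f_j$ put $h\s m=u-\ind{m=\ell}u_j\ee_j$ and $h\s r=\partial f_j/\partial\wt H\s r$, $r<m$. Unrolling the terms containing $\sigma'$ gives
\begin{align}
|X_{12}\s r|&\le\Cc\sum_{r'<r}|X_1\s{r'}\odot X_2\s{r'}|,\label{eq:X12}\\
|\nabla^2f[\zeta_1,\zeta_2]|&\le\Cc\sum_r\|h\s r\odot X_1\s r\odot X_2\s r\|_1,\label{eq:f2}\\
|\nabla^3f[\zeta_1,\zeta_2,\zeta_3]|&\le\Cc\sum_r\sum_{\rm cyclic}\Big(\|h\s r\odot X_1\s r\odot X_2\s r\odot X_3\s r\|_1+\|h\s r\odot X_1\s r\odot X_{23}\s r\|_1\Big).\label{eq:f3}
\end{align}
In particular, \eqref{eq:f2} shows that $\|\nabla^2F_j\|\le\Cc\,\cE_j^*$ at $g$, and likewise at $\wh g$.

The families of vectors indexed by $j$ that appear are of two kinds.
\begin{itemize}
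\item The vectors $b\s r$ and the traces of $\xi_j,\eta_j,\eta_j'$ are \emph{spread}. Such a family $(S_j)$ is bounded entrywise by the absolute values of a matrix of bounded operator norm, so $|S_j|\le\Cc$ and $\sum_jS_{j,k}^2\le\Cc$ for each $k$. Also $|S_{j,k}|\le\Cc\,\cE_j^*$, except for the entry $k=j$ in layer $\ell$.
\item The vectors $h\s r$ belonging to $f_j$ and the traces of $z_j$ are \emph{steady}. Such a family $(S_j')$ satisfies $|S_{j,k}'|\le|v_k|+|u_j||v_{j,k}|$, with $|v|,|v_j|\le\Cc$ and $v$ not depending on $j$.
\end{itemize}
These properties give $\sum_j|S_j\odot S_j'|^2\le\Cc$. Let $\beta_j$ be $|w_j|$ plus the sum of the finitely many norms $|S_j\odot S_j'|$ formed within a layer. The $Y_j$ are the rows of a matrix of bounded operator norm, so $\sum_jw_j^2\le\Cc$, and hence $\sum_j\beta_j^2\le\Cc$.

By~\eqref{eq:f2} and Cauchy--Schwarz, both terms of~\eqref{eq:dw} are at most $\Cc\beta_j|\zeta|$, and the two middle terms of~\eqref{eq:ddw} are at most $\Cc\beta_j\cE_j^*$. For the first term of~\eqref{eq:ddw} we use~\eqref{eq:f3}, in which $h$ is steady and all three traces are spread. We have $|h\odot X_1|\le\beta_j$, and $|X_{23}|\le\Cc\,\cE_j^*$ by~\eqref{eq:X12}. The restriction of $X_2\odot X_3$ to the support of $h$ also has norm at most $\Cc\,\cE_j^*$, because $h\s\ell_j=0$ when $m=\ell$. The same bounds hold after permuting the indices.

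For the last term of~\eqref{eq:ddw}, $h=b$ and $X_2,X_3$ are spread, $X_1$ is steady, and only layers below $\ell$ occur. The summands of~\eqref{eq:f3} containing the factor $X_1$ are bounded as before. The other two have the form
\[
\|b\odot X_2\odot X_{13}\|_1\le|b\odot X_2|\,|X_{13}|\le\Cc\,\cE_j^*\beta_j,
\]
by~\eqref{eq:X12}. This proves~\eqref{eq:beta} for these choices of $Y_j$.

If $Y_j=b\s m$, then $w_j$ is the derivative of $F_j$ when a multiple of $u$ is added to $H\s m$. Regard this perturbation as the direction $z_j$. Its traces are $J\s{r,m}u$ for $r>m$ and zero otherwise, so they are steady, and~\eqref{eq:X12}--\eqref{eq:f3} still hold. Only the last terms of~\eqref{eq:dw} and~\eqref{eq:ddw} are present, and~\eqref{eq:beta} follows as above.

\emph{Step 2.} Let $v=\Var G\s\ell$, and let $Z$ be standard normal. Since $\E\psi(G\s\ell)=0$, the function
\[
\phi(x)=\int_0^1\E\,\sigma''\big(\tau x+\sqrt{v(1-\tau^2)}\,Z\big)\,d\tau
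\]
solves Stein's equation $x\phi(x)-v\phi'(x)=\psi(x)$. It is odd, and $\phi$ and $\phi'$ are bounded. As $F_j$ is odd in $g$, both $F_j$ and $\phi(F_j)$ have mean zero. Applying~\eqref{eq:cov} to $\phi(F_j)w_j$ and $F_j$, conditionally on $g'$, gives
\[
\E[\psi(F_j)w_j]=\int_0^1\E\big[\phi'(F_j)\,w_j\big(\langle\xi_j,\eta_j\rangle-c_\ell'(t_1)\big)\big]dt_1+\int_0^1\E\big[\phi(F_j)\langle\nabla w_j,\eta_j\rangle\big]dt_1.
\]
Here $c_\ell$ belongs to the pair $(\theta,\theta)$, so that $\int_0^1c_\ell'=v$. The first expectation is at most $\Cc\,\E[\cE_j^*\beta_j]$ in absolute value. For the second, we use $\E\phi(F_j)=0$ and apply~\eqref{eq:cov} again, conditionally on $(g',g'')$. It equals
\[
\int_0^1\E\Big[\phi'(F_j(\check g))\Big(\nabla^2w_j[\eta_j,\eta_j']+t_1\nabla^2F_j(\wh g)[\nabla w_j,\eta_j']\Big)\Big]dt_2,
\]
and by~\eqref{eq:beta} this integrand is also at most $\Cc\,\E[\cE_j^*\beta_j]$ in absolute value. Cauchy--Schwarz now gives
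\[
|Mu|^2\le\Cc\int_0^1\!\!\int_0^1\max_j\E[(\cE_j^*)^2]\ \sum_j\E\beta_j^2\ dt_1\,dt_2\le\Cc p^{2\ell}(\delta_{\le\ell}+\eps_{\ell-1})^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:eps}
For $2\le\ell\le L$, both $\eps_\ell$ and $\langle\oo\rangle$ are at most $\Cc\,\omega_{\ell^2}(\delta_{\le\ell})$.
\end{corollary}

\begin{proof}
We check~\eqref{eq:I1}--\eqref{eq:I3} for $m=\ell$. The case $m<r=\ell$ of~\eqref{eq:I3} then follows by transposing and exchanging the sources. Corollary~\ref{cor:clt} gives $|\E R_j\s\ell|\le\oo_j$. Lemmas~\ref{lem:A} and~\ref{lem:B} handle~\eqref{eq:I2} and~\eqref{eq:I3}, except for the diagonal when $r=\ell$. The $j$th diagonal entry is $\E[\psi(F_j)\wt\psi(\wt F_j)N_j\s\ell]$. By Lemma~\ref{lem:boot} we may replace $N_j\s\ell$ by $c_\ell'(t)$ at a cost of $\oo_j$, and by Corollary~\ref{cor:clt} the result is within $\oo_j$ of $\lambda_\ell(t)$. Thus
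\[
\eps_\ell\le\Cc p^\ell(\delta_{\le\ell}+\eps_{\ell-1}).
\]
The claim follows by induction from $\eps_1=0$, since $(\ell-1)^2+\ell\le\ell^2$ and $\omega_\kappa(u)\le\Cc\,\omega_\kappa(u')$ for $u\le u'$.
\end{proof}

\subsection{From covariances back to weights}

The converses rest on the following lemma, in which the error depends only on the coherence of the \emph{lower} layers. For $r\le\ell$ put
\[
\gamma_{jk}\s r=\big|\Cov\big(F_j\s\ell(\chi),F_k\s r(\chi)\big)-\ind{(r,k)=(\ell,j)}\,C\s\ell\big|+\ind{r<\ell}\,\big|\Cov\big(F_j\s\ell(\chi),R_k\s r(\chi)\big)\big|.
\]

\begin{lemma}\label{lem:invert}
If $\chi$ separates layers, there are numbers $e_j$ with $\langle e\rangle\le\Cc\eps_{\ell-1}$ such that
\[
|Q_{jk}\s{\ell,r,m}|\le\Cc_0\,\gamma_{jk}\s r+e_j\qquad\text{for all }m,r,j,k.
\]
The constant $\Cc_0$ depends only on the matrices $A_m$ and $\Lambda_m$, and stays bounded under small perturbations of them.
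\end{lemma}

\begin{proof}
Integrate~\eqref{eq:m2} and~\eqref{eq:m3} over $t$, for each pair of inputs, and use~\eqref{eq:cov}. Up to errors of the stated size, the two matrices in the definition of $\gamma_{jk}\s r$ are
\[
\sum_{m<r}Q_{jk}\s{\ell,r,m}A_{\ell,m}\Lambda_mA_{r,m}\quad(2\le r\le\ell),\qquad\quad Q_{jk}\s{\ell,r,r}A_{\ell,r}\Lambda_r\quad(r<\ell).
\]
The matrices $A_{\ell,m}\Lambda_mA_{r,m}$, $m<r$, are obtained from $A_{L,m}\Lambda_mA_{L,m}$ by multiplying on each side by an invertible matrix that does not depend on $m$. They are therefore linearly independent. Also $A_{\ell,r}\Lambda_r\ne0$. So we can solve for the coefficients.
\end{proof}

We are now ready to prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We first show that $F_j\s\ell(\chi)$ lies almost surely in the range of $C\s\ell$. The vectors $H_k\s1(\chi)$ are centered with covariance $C\s2$, so this holds for $\ell=2$. If $w\in\ker C\s{\ell+1}$, then $\sum_aw_a(\sigma(z_a)-\mu_\ell(x_a))$ vanishes almost surely at $z=G\s\ell(\chi)$. By continuity it vanishes on the whole range of $C\s\ell$. Hence $w$ is orthogonal to every $H_k\s\ell(\chi)$, and so to $F_j\s{\ell+1}(\chi)$.

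Apply Lemma~\ref{lem:stein}(ii) with $Y=F_j\s\ell(\chi)-\E F_j\s\ell(\chi)$, $\Sigma=C\s\ell$, and $V$ as in the definition of $\Delta_{\ell,j}$. The entries of $\Gamma_t(Y,Y)$ are variables $N_j\s\ell$, for various pairs of sources. Those of $\Gamma_t(Y,V)$ are variables $N_k\s r$ with $(r,k)\ne(\ell,j)$, or are at most $\Cc|b_k\s1|$ for a neuron of the first layer. Lemmas~\ref{lem:means} and~\ref{lem:boot} thus give $\Delta_{\ell,j}\le\oo_j$, and the upper bound follows from Corollary~\ref{cor:eps}.

For the lower bound, note that every neuron has variance at most $\Cc$ by the Poincar\'e inequality, and that $R_k\s r(\chi)$ is a Lipschitz function of $F_k\s r(\chi)$. An optimal coupling and Cauchy--Schwarz give $\gamma_{jk}\s r\le\Cc\Delta_{\ell,j}$. By Lemma~\ref{lem:invert} and Corollary~\ref{cor:eps},
\[
\delta_{\le2}\le\Cc\Delta,\qquad\delta_{\le\ell}\le\Cc\Delta+\Cc\,\omega_{L^2}(\delta_{\le\ell-1})\quad(\ell\ge3).
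\]
Since $\omega_\kappa(\omega_{\kappa'}(u))\le\omega_{\kappa+\kappa'}(u)$, iteration gives $\delta\le\Cc\,\omega_{L^3}(\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Fix $\eta\in(0,1)$ and let $\wh F$ be the smooth network given by Lemma~\ref{lem:smooth}. In this proof the constants $\Cc$ do not depend on $\eta$, and $o(1)$ refers to $n\to\infty$ with $\eta$ fixed. Discard the neurons with $\E|F_j\s\ell(\chi)-\wh F_j\s\ell(\chi)|^2>\eta$. By Markov's inequality there are at most $\Cc\eta n$ of them.

Assume (a) and fix $d$. By Theorem~\ref{thm:rate}(A), only $o(n)$ neurons have $\wh\Delta_{\ell,j}>\eta$, and we discard these too. For any $d$ remaining neurons, \eqref{eq:tele} and the triangle inequality bound the distance in (b) by $d(\sqrt\eta+2\eta)$. Letting $\eta\to0$ and $d\to\infty$ slowly enough with $n$, with $d\sqrt\eta\to0$, gives (b).

Now assume (b), and that $\chi$ separates layers. We show that $\delta_{\le\ell}\to0$, in the sense of case (A), by induction on $\ell$. For small $\eta$, the inputs also separate layers for $\wh F$, with $\Cc_0$ bounded uniformly in $\eta$. The induction hypothesis and Corollary~\ref{cor:eps} give $\eps_{\ell-1}=o(1)$ for $\wh F$. Discard also the exceptional neurons of (b). Any two remaining neurons of $\wh F$ are within $\Cc\sqrt\eta+o(1)$, in $\Wt$, of independent copies of their limits. Hence $\wh\gamma_{jk}\s r\le\Cc\sqrt\eta+o(1)$ for the remaining indices, and Lemma~\ref{lem:invert} bounds the corresponding entries of $Q\s{\ell,r,m}$. Every row and column of this matrix has Euclidean norm at most $\Cc$, so the discarded rows and columns contribute at most $\Cc\eta n+o(n)$ to $\sum_j\delta_{\ell,j}^2$. Thus $\limsup\langle\delta_{\ell,\cdot}\rangle\le\Cc\sqrt\eta$, and $\eta$ is arbitrary.
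\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feller}]
All neurons are evaluated at $x$. The hypotheses imply $\Var G\s r>0$ and $a_r>0$ for $r\ge2$. They also imply that no $\sigma(G\s r)$ is Gaussian or constant, since a continuous nondecreasing map taking a non-degenerate Gaussian law to a Gaussian law is affine.

Suppose that $\bar\delta\not\to0$, and use the notation of case (A). Let $\ell$ be the first layer with $\langle\delta_{\ell,\cdot}\rangle\not\to0$. Let $m<\ell$ be the largest index for which the root mean square over $j$ of $\max_k|P_{jk}\s{\ell,m}|$ does not tend to zero. Along a subsequence there is $c>0$ such that at least $cn$ rows of $P\s{\ell,m}$ contain an entry of modulus at least $c$. A column contains at most $c^{-2}$ such entries. So there is a set $\mathcal P$ of at least $c^3n$ pairs $(j,k)$, in distinct rows and distinct columns, with $|P_{jk}\s{\ell,m}|\ge c$. For these pairs put
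\[
\beta=\alpha_{\ell,m}P_{jk}\s{\ell,m},\qquad Y=F_j\s\ell-\beta H_k\s m.
\]
We claim that for all real $u,u'$,
\begin{equation}\label{eq:indep}
\frac1{\#\mathcal P}\sum_{(j,k)\in\mathcal P}\Big|\E e^{\mathrm iuH_k\s m+\mathrm iu'Y}-\E e^{\mathrm iuH_k\s m}\,\E e^{\mathrm iu'Y}\Big|\to0.
\end{equation}

By Lemma~\ref{lem:smooth} it is enough to prove this for smooth networks. By~\eqref{eq:cov} and bounded convergence, it is then enough to show that $\Gamma_t(H_k\s m,Y)\approx0$ for each $t$. Here $\approx$ means that the $L^1$ norm of the difference tends to zero on average over $\mathcal P$. The choice of $\ell$ gives $\eps_{\ell-1}\to0$. Let $b\s r$ be the influence vectors of $(\ell,j)$. By~\eqref{eq:m1} and the choice of $m$, we have $\|\E b\s r\|_4\approx0$ for $r>m$. The inequalities~\eqref{eq:back} and~\eqref{eq:rec} hold for every exponent $p\ge2$. With exponent $4$, they give $\|\nabla b\s m\|\approx0$. This norm is bounded, so the Poincar\'e inequality and~\eqref{eq:m1} give $b_k\s m\approx\beta$.

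Put $\wt b=b\s m(\wt g)$. By the chain rule,
\[
\Gamma_t(H_k\s m,Y)=\Gamma_t(H_k\s m,H\s m)\,(\wt b-\beta\ee_k).
\]
If $m=1$, the row vector on the right is supported at $k$, and the claim follows. If $m\ge2$, it equals $\sigma'(F_k\s m)z^\top$, where $z=\sigma'(\wt F\s m)\odot N\s m$ and $N\s m$ belongs to the neuron $(m,k)$. It remains to show that $S=\sum_{i\ne k}z_i\wt b_i\approx0$.

Since $\delta_{\le m}\to0$, Lemma~\ref{lem:boot} and~\eqref{eq:prod} show that the Jacobian of $(z_i)_{i\ne k}$ has operator norm $\approx0$. The same is true of $\wt b$, so $S\approx\E S$ by the Poincar\'e inequality. Next, $S=\Gamma_t(F_k\s m,F_j\s\ell)-z_k\wt b_k$. Lemma~\ref{lem:boot} and Corollary~\ref{cor:clt} give $\E[z_k\wt b_k]\approx\beta a_mc_m'(t)$. For $r<m$ we have $\alpha_{\ell,r}=\alpha_{\ell,m}a_m\alpha_{m,r}$, and orthogonality gives $Q\s{\ell,m,r}=P\s{\ell,m}$. So~\eqref{eq:m3} and~\eqref{eq:price} yield
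\[
\E\,\Gamma_t(F_k\s m,F_j\s\ell)\approx\sum_{r<m}\alpha_{\ell,r}\alpha_{m,r}\lambda_r(t)P_{jk}\s{\ell,m}=\beta a_mc_m'(t).
\]
Thus $\E S\approx0$, which proves~\eqref{eq:indep}.

By a diagonal argument we can choose pairs $(j,k)\in\mathcal P$ of non-exceptional neurons for which the summand in~\eqref{eq:indep} tends to zero for all rational $u,u'$. Along a further subsequence, $\beta\to\beta_\infty\ne0$, and the tight pair $(H_k\s m,Y)$ converges in law to a pair with independent coordinates. The Gaussian variable $G\s\ell$ then has $\beta_\infty\sigma(G\s m)$ as an independent summand. By Cram\'er's decomposition theorem, $\sigma(G\s m)$ is Gaussian or constant, a contradiction.
\end{proof}

\subsection{Stein's method and smoothing results}

We collect the three general lemmas used above. The first relies on the inequality of \citet{Pisier}: if $f$ is a Lipschitz function of a standard Gaussian vector and $p\ge2$, then $\|f-\E f\|_{L^p}\le c\sqrt p\,\|\,|\nabla f|\,\|_{L^p}$, with $c$ universal.

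\begin{lemma}\label{lem:poinc}
If $V$ is a vector-valued Lipschitz function of a standard Gaussian vector and $p\ge2$, then
\[
(\E\|V\|_p^p)^{1/p}\le\|\E V\|_p+c\sqrt p\,\big(\E\|\nabla V\|_{S_p}^p\big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Apply Pisier's inequality to each coordinate and sum the $p$th powers. With $B=\nabla V\nabla V^\top$, Jensen's inequality gives $\sum_k|\nabla V_k|^p=\sum_kB_{kk}^{p/2}\le\Tr B^{p/2}=\|\nabla V\|_{S_p}^p$.
\end{proof}

The next lemma is a variant of the Stein kernel bound of \citet{LNP}. The use of Stein's method to measure independence from a second variable is due to \citet{Pimentel}.

\begin{lemma}\label{lem:stein}
Let $Y$ and $V$ be vector-valued $C^1$ Lipschitz functions of $g$ with $\E Y=0$, and let $G\sim\mathcal N(0,\Sigma)$ be independent of $g$. Put $\tau_Y=\int_0^1\E[\Gamma_t(Y,Y)\mid g]\,dt$ and $\tau_V=\int_0^1\E[\Gamma_t(V,Y)\mid g]\,dt$.
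\begin{enumerate}
\item[(i)] If $\zeta\in C^2$ has bounded first and second derivatives, then $|\E\zeta(Y)-\E\zeta(G)|\le\frac12\sup|\nabla^2\zeta|\;\E|\tau_Y-\Sigma|$.
\item[(ii)] If $Y$ takes values in the range of $\Sigma$, then, for a constant $c_\Sigma$ depending only on $\Sigma$,
\[
\Wt\big((Y,V),(G,V)\big)\le c_\Sigma\big(\E|\tau_Y-\Sigma|^2+\E|\tau_V|^2\big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_u=Y\cos u+G\sin u$ for $0\le u\le\pi/2$. For a test function $\zeta(y,v)$, the identity~\eqref{eq:cov} and integration by parts in $G$ give
\[
\frac d{du}\E\zeta(Y_u,V)=-\sin u\ \E\Big[\cos u\sum_{a,b}(\tau_Y-\Sigma)_{ba}\,\partial_{y_a}\partial_{y_b}\zeta+\sum_{a,c}(\tau_V)_{ca}\,\partial_{y_a}\partial_{v_c}\zeta\Big],
\]
with derivatives evaluated at $(Y_u,V)$. Integrating over $u$ proves (i).

For (ii), a linear change of variables on the range of $\Sigma$ reduces to the case $\Sigma=I$. Integrating by parts in $G$ once more, the derivative equals $\E\langle\nabla\zeta(Y_u,V),B_u\rangle$, where $B_u=-(\cos u\,(\tau_Y-I)G,\ \tau_VG)$. So the laws $\nu_u$ of $(Y_u,V)$ solve the continuity equation with velocity field $\E[B_u\mid Y_u,V]$. For a weakly continuous solution of this equation, the $\Wt$ distance between the endpoints is at most the integral of the $L^2(\nu_u)$ norm of the velocity \citep[Theorem~8.3.1]{AGS}. Since $\E|B_u|^2\le\E|\tau_Y-I|^2+\E|\tau_V|^2$, this proves (ii).
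\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Suppose that the widths are proportional, and let $\eta>0$. There are $\wh T$ and $\wh\sigma$, depending on neither the widths nor the hidden weights, such that the network $\wh F$ built from them with the same hidden weights is smooth, and can be coupled with $F$ so that, for all $\ell\le L$,
\[
\E|F\s\ell(\chi)-\wh F\s\ell(\chi)|^2+\E|H\s\ell(\chi)-\wh H\s\ell(\chi)|^2\le\eta^2n,\qquad\Wt\big(G\s\ell(\chi),\wh G\s\ell(\chi)\big)\le\eta.
\]
Moreover, $\Lip\wh\sigma\le\Lip\sigma$, and $|a_\ell(x)-\wh a_\ell(x)|\le\eta$ whenever $\ell\ge2$, $x\in\chi$ and $C\s\ell(x,x)>0$.
\end{lemma}

\begin{proof}
Represent the rows of $W\s0$ as $T(g_k)$, with $g_k$ standard normal and $T$ Borel and square integrable. Let $\wh T\in C_c^\infty$ tend to $T$ in Gaussian $L^2$, and let $\wh\sigma=\E\sigma(\cdot+hZ)$ with $h\to0$. Then $\wh\sigma\to\sigma$ uniformly, $\Lip\wh\sigma\le\Lip\sigma$, and the resulting network is smooth.

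If $\wh G\s\ell(\chi)\to G\s\ell(\chi)$ in $\Wt$, then $\wh\mu_\ell\to\mu_\ell$ and $\wh C\s{\ell+1}\to C\s{\ell+1}$. So this convergence holds for every $\ell$, by induction. The slopes converge because $a_\ell=\E[G\s\ell\sigma(G\s\ell)]/\Var G\s\ell$. Finally, at each input,
\begin{align*}
|H\s\ell-\wh H\s\ell|&\le(\Lip\sigma)\,|F\s\ell-\wh F\s\ell|+\sqrt{n_\ell}\,\big(\sup|\sigma-\wh\sigma|+|\mu_\ell-\wh\mu_\ell|\big),\\
|F\s{\ell+1}-\wh F\s{\ell+1}|&\le K\,|H\s\ell-\wh H\s\ell|.
\end{align*}
Iterating from the first layer gives the remaining bound.
\end{proof}

\end{document}
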